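\documentclass{amsart}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Recovery of the trajectory for SPDEs of second order]
{Recovery of the trajectory from the final state for stochastic partial differential equations of second order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Damped linear stochastic equations of second order with a strictly positive trace class noise covariance are considered. It is shown that the final state may determine the whole trajectory when the covariance does not commute with the elastic operator. The operators for which this can happen are characterized, and for them it happens generically, whatever the eigenvalues of the covariance. Exact thresholds are found for a noise made of independent Gaussian profiles with amplitudes $\sigma_j$. For almost every rectangular membrane, two states determine the trajectory between them if and only if $\sum j^{-2}\log(1/\sigma_j)=\infty$, and one stationary state determines the infinite past if and only if $\sum j^{-2}\log\log(1/\sigma_j)=\infty$.
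\end{abstract}

\maketitle

\section{Introduction}
Many statistical procedures for stochastic partial differential equations start from a continuous record of the solution. This is true of the minimum contrast estimators of \cite{MP}, and of those constructed by Jan\'ak \cite{J} for the damped wave equation
\begin{equation}\label{wave}
\frac{\partial^2u}{\partial t^2}=b\Delta u-2a\frac{\partial u}{\partial t}+\dot W
\quad\text{in } D\subset\mathbb R^d,\qquad u=0\quad\text{on }\partial D.
\end{equation}
Here $W$ is a Wiener process with a strictly positive trace class covariance $Q$. In \cite{J}, the operator $Q$ need not commute with $\Delta$, and the invariant measure is computed in this generality.

We ask how much of the record is already contained in the last state $X=(u,\partial_tu)$. Do $X(0)$ and $X(T)$ determine the trajectory between them? Does one state of the stationary solution determine its entire past?

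If $Q$ commutes with $\Delta$, the modes are independent planar diffusions and both answers are negative. One might expect the same for every strictly positive $Q$, since infinitely many Brownian paths would have to be recovered and the initial condition is forgotten exponentially fast. The covariance formula of \cite[Theorem 3.11]{J} suggests otherwise. Let $\alpha_n$ be the eigenvalues of $-\Delta$ and $\beta_n^2=b\alpha_n-a^2$. The denominator in that formula factorizes as
\begin{equation}\label{factor}
b^2(\alpha_n-\alpha_k)^2+8a^2b(\alpha_n+\alpha_k)
=\big(4a^2+(\beta_n-\beta_k)^2\big)\big(4a^2+(\beta_n+\beta_k)^2\big).
\end{equation}
These factors come from reproducing kernels of a Hardy space, and such kernels can form a complete system.

Our first result (Theorem \ref{generic}) identifies the operators for which some strictly positive $Q$ gives a positive answer. For the infinite past, the condition is that $\sum1/\alpha=\infty$ over the distinct eigenvalues. When it holds, a generic rotation of any given $Q$ gives a positive answer. The time reversal of the stationary solution is then deterministic.

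The main results give exact thresholds for the noise
$$
W(t)=\sum_{j=1}^\infty\sigma_j\phi_jB_j(t).
$$
The $B_j$ are independent Brownian motions, the amplitudes $\sigma_j$ are nonincreasing and summable, and the profiles $\phi_j$ are independent Gaussian fields, drawn once and then fixed. The mean of $Q$ over the profiles commutes with $\Delta$. Put $\kappa_j=\log(1/\sigma_j)$ and $\nu=d-1\ge1$. For almost all profiles, two states determine the trajectory between them if and only if
\begin{equation}\label{F}
\sum_j j^{-1-1/\nu}\kappa_j=\infty,
\end{equation}
and one stationary state determines the infinite past if and only if
\begin{equation}\label{I}
\sum_j j^{-2}\log\kappa_j=\infty\quad(\nu=1),\qquad
\sum_j j^{-1-1/\nu}\kappa_j^{1-1/\nu}=\infty\quad(\nu>1).
\end{equation}
The smoothness of the profiles plays no role. Both conditions are necessary on every smooth bounded domain. Condition \eqref{F} is sufficient on every such domain for short time intervals, and for all intervals if the two--term Weyl law holds. The sufficiency of \eqref{I} requires a spacing assumption on the eigenvalues, which we verify for almost all rectangles and for all boxes in dimension $d\ge3$. All results concern exact data. No stability of the recovery is claimed.

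For a noise of rank one, our questions reduce to the classical completeness problem for scalar exponentials \cite{K,Y}. A deterministic relative, the recovery of one time--dependent source factor from later observations, is treated in \cite{CLY}. The reduction to vector--valued exponentials is the moment method of control theory \cite{AI}. Ornstein--Uhlenbeck bridges are studied in \cite{GM}, and time reversal in infinite dimensions in \cite{FW,DZZ,LG}, in settings where the bridge or the reversed process is again a diffusion. We know of no earlier answer to the two questions for a noise of infinite rank. The series \eqref{F} with $\nu=1$ also occurs in Sibilev's uniqueness theorem for Wolff--Denjoy series \cite{Si}, which we do not use.

Section \ref{prelim} translates the questions into function theory and lists the classical tools. Generic covariance operators are the subject of Section \ref{secgeneric}. The criteria \eqref{F} and \eqref{I} are proved in Sections \ref{secfinite} and \ref{secinfinite}. Section \ref{secexamples} applies the results to wave and plate equations, and Section \ref{secstat} returns to statistics.

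Real Hilbert spaces are complexified when needed, and $x\cdot y$ is the bilinear extension of the inner product. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{prelim}
Let $H$ be a real Hilbert space with an orthonormal basis $(e_n)$, and let $Ae_n=-\alpha_ne_n$, where $0<\alpha_1\le\alpha_2\le\dots\to\infty$. Fix $a,b>0$. On $V=\mathrm{Dom}((-A)^{1/2})\times H$ consider
\begin{equation}\label{eq}
dX=\mathcal AX\,dt+\Phi\,dB,\qquad
\mathcal A=\begin{pmatrix}0&I\\ bA&-2aI\end{pmatrix},\qquad
\Phi=\begin{pmatrix}0\\ \Phi_1\end{pmatrix}.
\end{equation}
Here $B$ is a cylindrical Brownian motion on a separable Hilbert space $U$, the operator $\Phi_1:U\to H$ is Hilbert--Schmidt, and $Q=\Phi_1\Phi_1^*$ is strictly positive. The semigroup $S(t)$ generated by $\mathcal A$ is exponentially stable \cite[Theorem 3.10]{J}. The stationary solution is $X(t)=\int_{-\infty}^tS(t-s)\Phi\,dB(s)$.

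\begin{definition}
For $0<T<\infty$, equation \eqref{eq} has the \emph{recovery property} $(\mathrm R_T)$ if, for the solution with $X(0)=0$, each $X(t)$ with $t\le T$ is almost surely equal to a measurable function of $X(T)$. It has the property $(\mathrm R_\infty)$ if, for the stationary solution, each $X(t)$ with $t\le0$ is almost surely equal to a measurable function of $X(0)$.
\end{definition}

Under $(\mathrm R_T)$, any solution is determined on $[0,T]$ by $X(0)$ and $X(T)$, as one sees by subtracting $S(t)X(0)$.

Put $\psi_n=\Phi_1^*e_n$ and $\beta_n=(b\alpha_n-a^2)^{1/2}$. Finitely many $\beta_n$ may lie in $i[0,a)$. The others are positive and are called the frequencies. For $0<T\le\infty$ and $f\in L^2(0,T;U)$, define the transform
$$
F(z)=\int_0^Te^{(iz-a)t}f(t)\,dt,\qquad z\in\Pi=\{\im z>-a\}.
$$
By the Paley--Wiener theorems, the transforms for $T=\infty$ form the $U$--valued Hardy space $\mathcal H$ of $\Pi$, which we norm by $\|F\|=\|f\|$. For $T<\infty$ they are the functions $e^{iTz/2}G(z)$, where $G$ is entire, of exponential type at most $T/2$, and square integrable on $\mathbb R$. Set
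$$
\mathcal K_T=\Big\{f\in L^2(0,T;U):\ \int_0^TS(t)\Phi f(t)\,dt=0\Big\}.
$$

\begin{lemma}\label{reduction}
Let $0<T\le\infty$.

1) $f\in\mathcal K_T$ if and only if $F(z)\cdot\psi_n/(z^2-\beta_n^2)$ is holomorphic in $\Pi$ for every $n$.

2) $(\mathrm R_T)$ holds if and only if every $f\in\mathcal K_T$ satisfies $\Phi_1f=0$, that is, $F\cdot\psi_n\equiv0$ for all $n$. In particular, $(\mathrm R_T)$ implies $(\mathrm R_{T'})$ for $T'<T$.
\end{lemma}
\begin{proof}
1) The $n$th mode of $S(t)\Phi\eta$ is $(\eta\cdot\psi_n)(s_n(t),s_n'(t))$, where $s_n(t)=e^{-at}\sin(\beta_nt)/\beta_n$. The functions $s_n,s_n'$ span the same space as $e^{(-a\pm i\beta_n)t}$, or as $e^{-at},te^{-at}$ if $\beta_n=0$.

2) Count time backwards from the final instant. The state $s$ units earlier is $\int_s^TS(t-s)\Phi\,d\tilde B(t)$, with a cylindrical Brownian motion $\tilde B$. A Wiener integral is measurable with respect to a family of Wiener integrals exactly when its integrand lies in the closed span of theirs. The orthogonal complement of the integrands of the final state is $\mathcal K_T$. Hence $(\mathrm R_T)$ means that
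$$
y(s)=\int_s^TS(t-s)\Phi f(t)\,dt
$$
vanishes identically for every $f\in\mathcal K_T$. In each mode $y'=-\mathcal Ay-\Phi f$, so $y\equiv0$ if and only if $\Phi f=0$. Complex $f$ are handled by taking real and imaginary parts.
\end{proof}

We shall use the following classical facts.

\begin{proposition}\label{tools}
\begin{itemize}
\item[(i)] If $F\not\equiv0$ is a bounded scalar holomorphic function in $\{\im z>-a/2\}$, then $\int_1^\infty x^{-2}\log|F(x)|\,dx>-\infty$.
\item[(ii)] Let $\omega\ge0$ be nondecreasing on $[0,\infty)$ with $\int_1^\infty x^{-2}\omega(x)\,dx<\infty$, and let $\tau>0$. There is an even entire function $w$ of exponential type at most $\tau$ such that $w(0)=1$ and, for every $r$,
$$
0\le w(x)\le C_r(1+|x|)^{-r}e^{-\omega(|x|)},\qquad x\in\mathbb R.
$$
In particular, $w$ is the Fourier transform of a smooth function with compact support.
\item[(iii)] If $G:\mathbb C\to\mathbb C^J$ is entire of exponential type at most $\tau$ and $|G|\le\mu$ on $\mathbb R$, then $|G'|\le\tau\mu$ on $\mathbb R$ and $|G(z)|\le\mu e^{\tau|\im z|}$.
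\item[(iv)] If $P:\mathbb R\to\mathbb R^J$ is a polynomial of degree at most $k$ and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^k\sup_E|P|$.
\item[(v)] Let $\Gamma$ be a $p\times q$ matrix with independent $N(0,1)$ entries. With probability at least $1-2e^{-t^2/2}$, we have $\big||\Gamma x|-\sqrt p\big|\le\sqrt q+t$ for all unit vectors $x$.
\end{itemize}
\end{proposition}
\begin{proof}
See \cite{K} for (i)--(iii), \cite{BE} for the Remez inequality (iv), and \cite{DS} for (v). The vector versions follow by applying linear functionals.
\end{proof}

\section{Generic covariance operators}\label{secgeneric}
For $0<T\le\infty$, consider the following condition, which does not involve the noise.
\begin{itemize}
\item[$(\mathrm C_T)$] For every $m$, the functions $e^{(-a\pm i\beta_n)t}$, $n\ge m$, are complete in $L^2(0,T)$.
\end{itemize}
By the Blaschke condition in $\Pi$ (the M\"untz--Sz\'asz theorem), $(\mathrm C_\infty)$ holds if and only if $\sum1/\alpha=\infty$, where $\alpha$ runs over the distinct eigenvalues of $-A$.

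We give the orthogonal group of $H$ the strong operator topology, in which it is a Polish group.

\begin{theorem}\label{generic}
1) If $(\mathrm C_T)$ fails, then $(\mathrm R_T)$ fails for every strictly positive $Q$.

2) If $(\mathrm C_T)$ holds and $Q_0$ is any strictly positive trace class operator, then $(\mathrm R_T)$ holds with $Q=OQ_0O^*$ for a residual set of orthogonal operators $O$.
\end{theorem}
\begin{proof}
1) There are $m$ with $\beta_m>0$ and a nonzero $g\in L^2(0,T)$ whose transform vanishes at $\pm\beta_n$ for $n\ge m$. Since $\Phi_1$ has infinite rank, some $\eta$ orthogonal to $\psi_1,\dots,\psi_{m-1}$ satisfies $\Phi_1\eta\ne0$. Apply Lemma \ref{reduction} to $f=g\eta$.

2) Take $U=H$, $\Phi_0=Q_0^{1/2}$ and $\Phi_1=O\Phi_0$. Then $\psi_n=\Phi_0h_n$, where $h_n=O^*e_n$. Fix $g\in L^2(0,T)$, a real unit vector $\eta$ and $\varepsilon>0$. Let $\mathcal O$ be the set of $O$ for which $g\eta$ is at distance less than $\varepsilon$ from the span of the functions $e^{(-a\pm i\beta_n)t}\psi_n$. This set is open. If all such sets are dense, then on a countable intersection of them these functions are complete, and so $\mathcal K_T=\{0\}$.

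Call a finite orthonormal family \emph{free} if its span $E$ satisfies $E\cap\Phi_0H=\{0\}$. A free family has two properties.
\begin{itemize}
\item[(a)] It remains free when we add any vector from a dense subset of the unit sphere of $E^\perp$. Indeed, $\Phi_0$ is compact, so $\Phi_0H+E$ is a proper subspace of $H$. It therefore does not contain $E^\perp$, and any unit vector of $E^\perp$ outside it will do.
\item[(b)] $\Phi_0E^\perp$ is dense in $H$. Indeed, $y\perp\Phi_0E^\perp$ gives $\Phi_0y\in E$, hence $y=0$.
\end{itemize}

Any nonempty open set contains all $O$ for which $h_1,\dots,h_m$ are close enough to a given orthonormal family. Using (a) $m$ times, choose such $h_1,\dots,h_m$ forming a free family. By $(\mathrm C_T)$, there are $g_n\in\mathrm{span}\{e^{(-a\pm i\beta_n)t}\}$, $m<n\le m'$, with $\|g-\sum g_n\|<\varepsilon/2$. By (b) and (a), we can choose $h_{m+1},\dots,h_{m'}$ successively, keeping the family free, so that each $\psi_n/|\psi_n|$ is as close to $\eta$ as we wish. Then $\|g\eta-\sum g_n\psi_n/|\psi_n|\|<\varepsilon$. Completing the family to an orthonormal basis gives an element of $\mathcal O$ in the open set.
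\end{proof}

\section{Recovery on a finite interval}\label{secfinite}
\subsection{Noise with random profiles}
Let $\lambda_n>0$ and $e^{-1}\ge\sigma_1\ge\sigma_2\ge\dots>0$ satisfy $\sum\lambda_n<\infty$ and $\sum\sigma_j<\infty$. The bound on $\sigma_1$ is only a normalization, which gives $\kappa_j=\log(1/\sigma_j)\ge1$. With independent $N(0,1)$ variables $\gamma_{nj}$, set
\begin{equation}\label{model}
\phi_j=\sum_n\sqrt{\lambda_n}\,\gamma_{nj}e_n,\qquad U=\ell^2,\qquad \Phi_1x=\sum_j\sigma_jx_j\phi_j.
\end{equation}
The array $\gamma$ is frozen in \eqref{eq}, and in Sections \ref{secfinite}--\ref{secexamples} ``almost surely'' refers to its law. Almost surely $\Phi_1$ is Hilbert--Schmidt and the $\phi_j$ are dense in $H$, so $Q$ is strictly positive. We have
$$
F\cdot\psi_n=\sqrt{\lambda_n}\sum_j\gamma_{nj}\sigma_jF_j.
$$
We write $\gamma_n=(\gamma_{nj})_{j\ge1}$ and $\gamma_n^J=(\gamma_{nj})_{j\le J}$.

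Fix $\nu\ge1$. Frequencies are always counted with multiplicity. We use two assumptions on them.
\begin{itemize}
\item[(A1)] For $x\ge1$, the interval $[x,x+1]$ contains at most $Cx^\nu$ frequencies.
\item[(A2)] For some $\ell>0$ and all large $x$, the interval $[x,x+\ell)$ contains at least $cx^\nu$ frequencies.
\end{itemize}
Assumption (A1) is in force throughout Sections \ref{secfinite} and \ref{secinfinite}. It implies $n\le C\beta_n^{\nu+1}$ for large $n$.

\begin{lemma}\label{trunc}
Almost surely there is $C$ such that $|\gamma_{nj}|\le Cnj$ for all $n,j$, and the following holds. If $f\in\mathcal K_T$ and $\|f\|^2\le a$, then for every $J$ the function $G^J=(\sigma_jF_j)_{j\le J}$ satisfies $|G^J|\le1$ on $\{\im z\ge-a/2\}$, and
$$
|\gamma_n^J\cdot G^J(\beta_n)|\le Cn\,e^{-\kappa_J/2}\qquad\text{whenever }\beta_n>0.
$$
\end{lemma}
\begin{proof}
The sums $\sum_{n,j}(nj)^{-2}\gamma_{nj}^2$ and $\sum_{n,j}n^{-2}\sigma_j\gamma_{nj}^2$ have finite means, so they are finite almost surely. The Cauchy--Schwarz inequality gives $|F|\le1$ on the half--plane. Since $F(\beta_n)\cdot\psi_n=0$,
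$$
|\gamma_n^J\cdot G^J(\beta_n)|^2=\Big|\sum_{j>J}\gamma_{nj}\sigma_jF_j(\beta_n)\Big|^2\le\sigma_J\sum_j\sigma_j\gamma_{nj}^2\le Cn^2\sigma_J.
$$
\end{proof}

The next lemma says that a large multiple of $x^\nu$ profiles suffices to interpolate at the frequencies near $x$. Let $w$ be as in Proposition \ref{tools}(ii), and let $K\ge1$. For integers $k\ge1$, put $I_k=\{n:k\le\beta_n<k+1\}$ and $J_k=\lceil Kk^\nu\rceil$. For $n\in I_k$, define
$$
w_n(z)=w(z-\beta_n)+w(z+\beta_n),\qquad\tilde\gamma_n=J_k^{-1}(\gamma_n^{J_k},0,0,\dots).
$$

\begin{lemma}\label{interp}
If $K$ is large enough, then almost surely there is $k_0$ such that the matrix
$$
M_{mn}=w_n(\beta_m)\,\gamma_m\cdot\tilde\gamma_n,\qquad\beta_m,\beta_n\ge k_0,
$$
is a bounded invertible operator on $\ell^2$.
\end{lemma}
\begin{proof}
The constants in this proof are deterministic and independent of $K$. Let $E_{lk}$ be the block $(\gamma_m\cdot\tilde\gamma_n-\delta_{mn})_{m\in I_l,n\in I_k}$. Let $\Gamma_k$ be the matrix with columns $\gamma_n^{J_k}$, $n\in I_k$. Proposition \ref{tools}(v) with $t=k^{\nu/2}$ gives, for large $K$,
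$$
\|E_{kk}\|\le CK^{-1/2},\qquad\|\Gamma_k\|\le2J_k^{1/2}.
$$
For $l\ne k$, the vectors $\gamma_m^{J_k}$, $m\in I_l$, are independent of $\Gamma_k$. Their coordinates along an orthonormal basis of the range of $\Gamma_k$ form a standard Gaussian $|I_l|\times|I_k|$ matrix. By (v) with $t=(k+l)^{\nu/2}$, its norm is at most $C(k+l)^{\nu/2}$. The exceptional probabilities are summable. Hence, almost surely, for all large $k,l$,
\begin{equation}\label{blocks}
\|E_{lk}\|\le CK^{-1/2}(1+|l-k|)^{\nu/2}.
\end{equation}

Let $g$ be smooth on $[l,l+1]\times[k,k+1]$. Multiplying the entries of a block by $g(\beta_m,\beta_n)$ increases its norm by a factor of at most $4\|g\|_{C^2}$. To see this, write
\begin{align*}
g(x,y)={}&g(l,k)+\int_l^{l+1}1_{s<x}\,\partial_1g(s,k)\,ds+\int_k^{k+1}1_{t<y}\,\partial_2g(l,t)\,dt\\
&+\int_l^{l+1}\!\!\int_k^{k+1}1_{s<x}1_{t<y}\,\partial_1\partial_2g(s,t)\,dt\,ds,
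\end{align*}
and note that the indicators only delete rows and columns. For $g(x,y)=w(x-y)+w(x+y)$, the factor is at most $C(1+|l-k|)^{-\nu/2-2}$. By \eqref{blocks} and Schur's test, $M$ differs from the diagonal matrix with entries $1+w(2\beta_n)\ge1$ by an operator of norm at most $CK^{-1/2}$. This is less than $1$ for large $K$.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{finite}
Consider the noise \eqref{model} and assume (A1).

1) If \eqref{F} and (A2) hold, then almost surely $(\mathrm R_T)$ holds for all $T<2/\ell$.

2) If \eqref{F} fails, then almost surely $(\mathrm R_T)$ fails for all $T>0$.
\end{theorem}
\begin{proof}
By monotonicity in $T$, it is enough to treat a fixed finite $T$ in each part.

1) Choose $\varepsilon>0$ and $\delta>0$, with $\ell/\delta$ an integer, such that $\tau=T/2+\varepsilon$ satisfies
$$
\theta:=\tau(\ell+3\delta)<1.
$$
Let $\xi$ run over the large powers of $2$. Cover $[\xi/2,3\xi]$ by consecutive intervals of length $\ell$. By (A2), each contains an interval $I$ of length $\delta$ with at least $16J$ frequencies, where $J=\lfloor c_1\xi^\nu\rfloor$ and $c_1>0$ is fixed. Select $16J$ of them. By Proposition \ref{tools}(v) and the Borel--Cantelli lemma, almost surely, for all large $\xi$ and all these $I$, the matrix with the selected rows $\gamma_n^J$ has its singular values in $[2\sqrt J,6\sqrt J]$.

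Let $f\in\mathcal K_T$ with $\|f\|^2\le a$. For $x_0\in[\xi,2\xi]$ and $N=\lfloor\varepsilon\xi/6\rfloor$, put
$$
G(z)=e^{-iTz/2}G^J(z)\left(\frac{\sin(\varepsilon(z-x_0)/N)}{\varepsilon(z-x_0)/N}\right)^N,\qquad\mu=\sup_{\mathbb R}|G|.
$$
This function has type at most $\tau$, so $|G'|\le\tau\mu$ on $\mathbb R$. Outside $[\xi/2,3\xi]$ we have $|G|\le e^{-N}$. At the selected frequencies, Lemma \ref{trunc} gives
$$
|\gamma_n^J\cdot G(\beta_n)|\le\rho:=C\xi^{\nu+1}e^{-\kappa_J/2}.
$$
If $y$ is the left endpoint of $I$ and $\beta_n\in I$, then
$$
\gamma_n^J\cdot G(y)=\gamma_n^J\cdot G(\beta_n)-\int_I1_{x<\beta_n}\,\gamma_n^J\cdot G'(x)\,dx.
$$
Taking Euclidean norms over the selected $n$, we obtain $2|G(y)|\le4\rho+6\delta\tau\mu$. Every point of $[\xi/2,3\xi]$ is within distance $\ell$ of such a $y$, so $|G|\le2\rho+\theta\mu$ on this interval. Therefore
$$
|G^J(x_0)|\le\mu\le\max\{e^{-N},\,2\rho/(1-\theta)\}.
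$$
For fixed $j$ and large $\xi$, it follows that
$$
\log|F_j|\le C\log\xi-c\min\{\xi,\kappa_J\}\qquad\text{on }[\xi,2\xi].
$$
Since $\kappa$ is nondecreasing, \eqref{F} implies $\sum_\xi\kappa_J/\xi=\infty$, and hence $\sum_\xi\min\{1,\kappa_J/\xi\}=\infty$. Proposition \ref{tools}(i) gives $F_j\equiv0$. Thus $\mathcal K_T=\{0\}$.

2) For each integer $q\ge1$, the function $\omega_q(x)=\kappa_{\lceil qx^\nu\rceil}$ satisfies $\int_1^\infty x^{-2}\omega_q\,dx<\infty$. Choose $x_q\ge q$ with $\int_{x_q}^\infty x^{-2}\omega_q\,dx\le2^{-q}$. Take $w$ from Proposition \ref{tools}(ii) for
$$
\omega=\sum_q\omega_q1_{[x_q,\infty)},\qquad\tau=T/4,
$$
and then take $K$ and $k_0$ from Lemma \ref{interp}. Using one $q\ge2^\nu K$, we see that $e^{-\omega(k/2)}\le C\sigma_{J_k}$.

Let $n_0$ be the first index with $\beta_{n_0}\ge k_0$. Let $y\in\ell^2$ solve $(My)_m=\delta_{mn_0}$, and put $p(z)=\prod_{n\le n_0}(z^2-\beta_n^2)$. Define
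\begin{equation}\label{null}
F(z)=e^{iTz/2}p(z)w(z)\sum_{n\ge n_0}y_nw_n(z)\,(\tilde\gamma_{nj}/\sigma_j)_{j\ge1}.
\end{equation}
If $n\in I_k$ and $x$ is real, then $\max\{|x|,|x\pm\beta_n|\}\ge k/2$ for either sign. Hence, for every $r$,
$$
\|p\,w\,w_n\|_{L^2(\mathbb R)}\le C_rk^{-r}\sigma_{J_k}.
$$
The vector $(\tilde\gamma_{nj}/\sigma_j)_j$ has norm at most $Ck^C/\sigma_{J_k}$. So \eqref{null} converges absolutely in $L^2(\mathbb R;\ell^2)$ and is the transform of some $f\in L^2(0,T;\ell^2)$. Moreover,
$$
F\cdot\psi_m=\sqrt{\lambda_m}\,e^{iTz/2}p\,w\,g_m,\qquad g_m(z)=\sum_{n\ge n_0}y_nw_n(z)\,\gamma_m\cdot\tilde\gamma_n.
$$
Each $g_m$ is even and entire, because $w$ decays rapidly in horizontal strips. For $m\ge n_0$ we have $g_m(\pm\beta_m)=\delta_{mn_0}$. The divisibility required in Lemma \ref{reduction} is thus supplied by $p$ for $m\le n_0$ and by $g_m$ for $m>n_0$. So $f\in\mathcal K_T$, while $F\cdot\psi_{n_0}\not\equiv0$.
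\end{proof}

\section{Recovery of the infinite past}\label{secinfinite}
On an infinite interval there is a second way to satisfy the $x^\nu$ conditions near the frequency $x$. One may use only $J$ profiles, at the logarithmic cost $\kappa_J$, and let each component have about $x^\nu/J$ zeros. The criterion comes from balancing these two quantities. Accordingly, put
$$
\xi_j=(j\kappa_j)^{1/\nu},\qquad J(x)=\#\{j:\xi_j\le x\}.
$$

\subsection{Auxiliary lemmas}

\begin{lemma}\label{balance}
For $x\ge\xi_1$,
$$
J(x)\le x^\nu,\qquad\kappa_{J(x)}\le\frac{x^\nu}{J(x)},\qquad\kappa_{J(x)+1}\ge\frac{x^\nu}{J(x)+1}.
$$
Condition \eqref{I} holds if and only if $\int_{\xi_1}^\infty x^{\nu-2}J(x)^{-1}dx=\infty$.
\end{lemma}
\begin{proof}
The inequalities follow from $\xi_{J(x)}\le x<\xi_{J(x)+1}$ and $\kappa_j\ge1$. Since $1/J=\sum_{j\ge J}1/(j(j+1))$, the integral equals
$$
\sum_{j\ge1}\frac1{j(j+1)}\int_{\xi_1}^{\xi_{j+1}}x^{\nu-2}\,dx,
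$$
which diverges together with the series in \eqref{I}.
\end{proof}

For sufficiency, we need the eigenvalues to be spread on a finer scale than in (A2).
\begin{itemize}
\item[(A3)] For some $c>0$, the integers $m$ for which $[m,m+1)$ contains at least $cm^{(\nu-1)/2}$ of the $\alpha_n$ form a set of positive lower density.
\end{itemize}

The next lemma combines the Remez inequality with the usual net argument for the least singular value of a random matrix. Its later application to Taylor polynomials is in the spirit of \cite{Ko}.

\begin{lemma}\label{poly}
Assume (A3). There are constants $L>1$, $\Lambda\ge16$ and $0<c_0\le(8\log\Lambda)^{-1}$, and for each large $\xi\in\{L,L^2,\dots\}$ a family of at least $c\xi$ disjoint intervals $I\subset[\xi,L\xi]$ of length $h=a\Lambda^{-4}$, with the following property. Put
$$
q=J(\xi)+1,\qquad k=\lfloor c_0\min\{\xi,\xi^\nu/q\}\rfloor.
$$
Almost surely, for all large $\xi$ with $k\ge\sqrt\xi$, all $I$ in the family, and all polynomials $P:\mathbb R\to\mathbb R^q$ of degree less than $k$,
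$$
\max_{\beta_n\in I}|\gamma_n^q\cdot P(\beta_n)|\ge\Lambda^{-2k}\sup_I|P|.
$$
\end{lemma}
\begin{proof}
Call the images of the intervals in (A3) under $\alpha\mapsto(b\alpha-a^2)^{1/2}$ \emph{cells}. If $L$ is large, then $[\xi,L\xi]$ contains at least $c\xi^2$ cells for all large $\xi$. Each has length between $c/\xi$ and $C/\xi$, and contains at least $c\xi^{\nu-1}$ frequencies. The cells therefore cover a proportion at least $4\theta$ of $[\xi,L\xi]$, where $\theta\in(0,1/4]$ is fixed. Put $\Lambda=4/\theta$. Cut $[\xi,L\xi]$ into intervals of length $h$, discarding the remainder. Keep those in which the cells cover a proportion at least $3\theta$. At least $c\xi$ intervals are kept.

Fix one of them, $I$, and a polynomial $P$ with $\sup_I|P|=1$. By Proposition \ref{tools}(iv), the set $E=\{x\in I:|P(x)|<\Lambda^{-k}\}$ has measure at most $\theta h$. It consists of at most $2k$ intervals. The cells that meet $I\setminus E$ without being contained in it thus have total length at most $Ck/\xi$, which is less than $\theta h$ if $c_0$ is small. So the cells inside $I\setminus E$ have total length at least $\theta h$. They contain at least $c_2\xi^\nu$ frequencies, where $c_2$ does not depend on $c_0$ or $P$.

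At these frequencies, the variables $\gamma_n^q\cdot P(\beta_n)$ are independent centered Gaussians with standard deviation at least $\Lambda^{-k}$. Hence
$$
\mathbb P\Big(\max_{\beta_n\in I}|\gamma_n^q\cdot P(\beta_n)|\le2\Lambda^{-2k}\Big)\le(2\Lambda^{-k})^{c_2\xi^\nu}\le\Lambda^{-c_2k\xi^\nu/2}.
$$
The space of polynomials has dimension $kq\le c_0\xi^\nu$. Its unit sphere has a $\Lambda^{-3k}$--net with at most $(3\Lambda^{3k})^{kq}\le\Lambda^{4c_0k\xi^\nu}$ points. Take $c_0\le c_2/16$. By the Borel--Cantelli lemma, for large $\xi$ the maximum exceeds $2\Lambda^{-2k}$ for all $I$ and all points of the net. Finally, Lemma \ref{trunc} and $k\ge\sqrt\xi$ give
\begin{equation}\label{rows}
|\gamma_n^q|\le C\xi^C\le\Lambda^k,\qquad\beta_n\in I,
\end{equation}
for large $\xi$. Passing from the net to the sphere therefore costs at most $\Lambda^{-2k}$.
\end{proof}

For necessity, we bound the effect of one linear condition on all components together. Let $(\epsilon_j)$ be the standard basis of $\ell^2$, and let $K_j\in\mathcal H$ be the transform of $\sqrt{2a}\,e^{-at}\epsilon_j$. These functions are orthonormal, and $\langle G,K_j\rangle=\sqrt{2a}\,G_j(0)$.

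\begin{lemma}\label{trace}
Let $\mathcal N$ be a closed subspace of $\mathcal H$ that is invariant under multiplication by bounded scalar holomorphic functions. For $\beta\in\mathbb R$ and $\eta\in\ell^2$, put $\mathcal N'=\{G\in\mathcal N:\eta\cdot G(\beta)=0\}$. The orthogonal projections $P,P'$ onto $\mathcal N,\mathcal N'$ satisfy
$$
\sum_j\big(\|PK_j\|^2-\|P'K_j\|^2\big)\le\frac{4a^2}{4a^2+\beta^2}.
$$
\end{lemma}
\begin{proof}
We may assume $\mathcal N'\ne\mathcal N$. The sum then equals $2a|G(0)|^2$, where $G$ is a unit vector spanning $\mathcal N\ominus\mathcal N'$. By the Beurling--Lax--Halmos theorem \cite{N}, $\mathcal N$ is the isometric image of a vector--valued Hardy space under multiplication by a holomorphic operator function $\Theta$ with $\|\Theta(z)\|\le1$. On that space, the functional $g\mapsto\eta\cdot\Theta(\beta)g(\beta)$ is represented by a multiple of the transform $g_0$ of $\sqrt{2a}\,e^{-(a+i\beta)t}v$, for some unit vector $v$. We may thus take $G=\Theta g_0$, and $|G(0)|^2\le|g_0(0)|^2=2a/(4a^2+\beta^2)$.
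\end{proof}

\subsection{The criterion}

\begin{theorem}\label{infinite}
Consider the noise \eqref{model} and assume (A1).

1) If \eqref{I} and (A3) hold, then $(\mathrm R_\infty)$ holds almost surely.

2) If \eqref{I} fails, then $(\mathrm R_\infty)$ fails almost surely.
\end{theorem}
\begin{proof}
1) Let $f\in\mathcal K_\infty$ with $\|f\|^2\le a$. Take $\xi,q,k,I$ as in Lemma \ref{poly}, with $\xi$ large and $k\ge\sqrt\xi$. Lemma \ref{balance} gives $\kappa_q\ge k/c_0\ge8k\log\Lambda$. By Lemma \ref{trunc},
$$
|\gamma_n^q\cdot G^q(\beta_n)|\le\Lambda^{-3k},\qquad\beta_n\in I.
$$
Let $P$ be the Taylor polynomial of $G^q$ of degree $k-1$ at the midpoint of $I$. Cauchy's estimates on the disc of radius $a/2$ give $|G^q-P|\le2\Lambda^{-4k}$ on $I$. By \eqref{rows}, $|\gamma_n^q\cdot P(\beta_n)|\le3\Lambda^{-3k}$ for $\beta_n\in I$. Applying Lemma \ref{poly} to the real and imaginary parts of $P$, we get
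$$
\sup_I|G^q|\le7\Lambda^{-k}\le e^{-k}.
$$
There are at least $c\xi$ such intervals, and $|\sigma_jF_j|\le1$ on $\mathbb R$. So, for fixed $j$ and large $\xi$,
$$
\int_\xi^{L\xi}x^{-2}\log|\sigma_jF_j(x)|\,dx\le-ck/\xi.
$$
On the other hand, $\int_\xi^{L\xi}x^{\nu-2}J(x)^{-1}dx\le C\xi^{\nu-1}/q$. Lemma \ref{balance} gives $\sum_\xi\xi^{\nu-1}/q=\infty$, and hence $\sum_\xi k/\xi=\infty$. The scales with $k<\sqrt\xi$ contribute a finite amount to this sum. By Proposition \ref{tools}(i), $F_j\equiv0$. Thus $\mathcal K_\infty=\{0\}$.

2) We first use multipliers to give the first $J(x)$ profiles almost equal strength at the frequency $x$. We then show, by symmetry, that they share the loss in Lemma \ref{trace} equally.

\emph{Step 1: the multipliers.} By Lemma \ref{balance}, the function $\omega(x)=\kappa_{J(4x)}$, with $\kappa_0=0$, is admissible in Proposition \ref{tools}(ii). It satisfies $e^{-\omega(\xi_j/4)}=\sigma_j$. Take the corresponding $w$ of type at most $1$, and multiply it by a constant so that $\int_{\mathbb R}w=1$. Put
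$$
\chi_j(z)=1-\int_{-\xi_j/2}^{\xi_j/2}w(z-y)\,dy.
$$
These functions are even, entire and of type at most $1$. On $\mathbb R$ we have $0<\chi_j\le1$ and, uniformly in $j$,
\begin{equation}\label{chi}
\chi_j(x)\le C\sigma_j\quad(|x|\le\xi_j/4),\qquad1-\chi_j(x)\le C_rx^{-r}\quad(x\ge\xi_j),
\end{equation}
for every $r$. For any polynomial $p$, we also have $|p(x)w(x)|\le C\sigma_j$ when $|x|\ge\xi_j/4$. Thus $|p\,w\,\chi_j|\le C\sigma_j$ on all of $\mathbb R$, and Proposition \ref{tools}(iii) gives
\begin{equation}\label{mult}
\sup_j\sup_{z\in\Pi}\sigma_j^{-1}\big|e^{2iz}p(z)w(z)\chi_j(z)\big|<\infty.
\end{equation}

\emph{Step 2: the symmetry argument.} Fix $n_1\ge2$ with $\beta_{n_1}\ge\xi_1$. For $n\ge n_1$, put $\eta_n=(\gamma_{nj}\chi_j(\beta_n))_{j\ge1}$. By \eqref{chi}, $\eta_n\in\ell^2$ almost surely. For $n_1\le m\le N\le\infty$, let $P_{m,N}$ be the projection onto
$$
\{G\in\mathcal H:\ \eta_n\cdot G(\beta_n)=\eta_n\cdot G(-\beta_n)=0\ \text{ for }m\le n<N\}.
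$$
We claim that, almost surely, $P_{m,\infty}K_1\ne0$ for some $m$.

By \eqref{chi} and (A1),
$$
\sum_{n\ge n_1}\sum_{j\le J(\beta_n)}(1-\chi_j(\beta_n))^2<\infty.
$$
By Kakutani's theorem on product measures, replacing $\chi_j(\beta_n)$ by $1$ for all $j\le J(\beta_n)$ changes the law of the array $(\eta_{nj})$ to an equivalent law. It suffices to prove the claim after this replacement. The law of the rows $\eta_n,\eta_{n+1},\dots$ is then invariant under permutations of the first $J(\beta_n)$ columns.

For $n<N<\infty$, consider the nonnegative variables
$$
\|P_{n+1,N}K_j\|^2-\|P_{n,N}K_j\|^2,\qquad j\ge1.
$$
Their sum is at most $8a^2/\beta_n^2$, by two applications of Lemma \ref{trace}. The first $J(\beta_n)$ of them have the same mean. Taking $j=1$, summing over $n$ and using $P_{N,N}=I$, we find
$$
\mathbb E\big(1-\|P_{m,N}K_1\|^2\big)\le\sum_{n\ge m}\frac{8a^2}{\beta_n^2J(\beta_n)}.
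$$
The projections decrease to $P_{m,\infty}$ as $N\to\infty$, so the bound holds for $N=\infty$ too. The series converges by (A1) and Lemma \ref{balance}. Since $\|P_{m,\infty}K_1\|$ increases with $m$, it tends to $1$ almost surely. This proves the claim.

\emph{Step 3: an element of $\mathcal K_\infty$.} Return to the original array. Let $m\ge n_1$ be the first index for which $G=P_{m,\infty}K_1$ is nonzero. Then $\sqrt{2a}\,G_1(0)=\|G\|^2>0$. Put
$$
p(z)=\prod_{n<m}(z^2-\beta_n^2),\qquad F_j=\sigma_j^{-1}e^{2iz}p\,w\,\chi_jG_j.
$$
By \eqref{mult}, both $F$ and $F/p$ belong to $\mathcal H$. We have
$$
F\cdot\psi_n=\sqrt{\lambda_n}\,e^{2iz}p\,w\sum_j\gamma_{nj}\chi_jG_j.
$$
This function is divisible by $z^2-\beta_n^2$, by the choice of $p$ if $n<m$ and by the choice of $G$ if $n\ge m$. So $F$ is the transform of an element of $\mathcal K_\infty$. The function $G$ is independent of the first row of $\gamma$, and $\chi_1(0)G_1(0)\ne0$. Hence $\sum_j\gamma_{1j}\chi_j(0)G_j(0)\ne0$ almost surely. It follows that $F\cdot\psi_1\not\equiv0$, and $(\mathrm R_\infty)$ fails.
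\end{proof}

\begin{remark}
Assumption (A3) cannot be replaced by (A2). The operator $A=\Delta-1$ on the round sphere of dimension $d\ge2$ satisfies (A1) and (A2) with $\nu=d-1$. The reciprocals of its distinct eigenvalues are summable, so Theorem \ref{generic} excludes $(\mathrm R_\infty)$ for every strictly positive $Q$.
\end{remark}

\section{Examples}\label{secexamples}

\begin{example}[Wave equation on a smooth domain]
Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and smooth, and let $A$ be the Dirichlet Laplacian. By the sharp Weyl law \cite{Se}, the number of frequencies below $x$ is $cx^d+O(x^{d-1})$. Hence (A1) holds with $\nu=d-1$, and (A2) holds for large $\ell$. So there is $T_0>0$ such that, for $T<T_0$ and the noise \eqref{model}, condition \eqref{F} is necessary and sufficient for $(\mathrm R_T)$ to hold almost surely.

If the periodic billiard trajectories in $D$ have measure zero, the counting function is $cx^d-c'x^{d-1}+o(x^{d-1})$ \cite{Iv}. Then (A2) holds for every $\ell$, and the criterion is valid for every finite $T$.

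If the spectrum is simple, then $(\mathrm C_\infty)$ holds because $\alpha_n\asymp n^{2/d}$. In that case, a generic covariance with any prescribed summable positive eigenvalues has the property $(\mathrm R_\infty)$.
\end{example}

\begin{example}[Wave equation on a box]
Let $D$ be a box with sides $l_1,\dots,l_d$, $d\ge2$. The eigenvalues are $\pi^2\sum_ik_i^2/l_i^2$ with integers $k_i\ge1$. The two--term Weyl law follows from the classical lattice point estimate for ellipsoids. So \eqref{F} is the criterion for every finite $T$.

Let $\rho(m)$ be the number of eigenvalues in $[m,m+1)$. Since $\sum_{m\le x}\rho(m)\asymp x^{d/2}$, the Cauchy--Schwarz inequality yields (A3) as soon as
\begin{equation}\label{pairs}
\sum_{m\le x}\rho(m)^2\le Cx^{d-1}.
\end{equation}
For $d\ge3$, put $\vartheta(t)=\sum_{1\le k\le C\sqrt x}e^{ik^2t}$. The Fej\'er kernel and H\"older's inequality bound the left side of \eqref{pairs} by
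$$
C\int_{-1}^1\prod_i|\vartheta(\pi^2t/l_i^2)|^2\,dt\le C\int_0^{2\pi}|\vartheta(t)|^{2d}\,dt.
$$
The last integral is $O(x^{d-1})$ because $2d>4$ (see \cite{B}). For $d=2$, suppose that $l_1^2/l_2^2$ is irrational and not a Liouville number. The spectrum is then simple. By the pair correlation theorem for Diophantine flat tori \cite{EMM}, there are $O(x)$ pairs of distinct eigenvalues below $x$ at distance less than $1$. This gives \eqref{pairs} again.

In all these cases, \eqref{I} is necessary and sufficient for $(\mathrm R_\infty)$ to hold almost surely. For $\sigma_j=\exp(-j^s)$ and $d\ge3$, there are three regimes:
\begin{center}
\begin{tabular}{|c||c|c|}\hline
 & $(\mathrm R_T)$, $T<\infty$ & $(\mathrm R_\infty)$\\ \hline\hline
$0<s<1/(d-1)$ & fails & fails\\ \hline
$1/(d-1)\le s<1/(d-2)$ & holds & fails\\ \hline
$s\ge1/(d-2)$ & holds & holds\\ \hline
\end{tabular}
\end{center}
For the rectangles above, $\sigma_j=\exp(-j^s)$ gives $(\mathrm R_T)$ for finite $T$ exactly when $s\ge1$, and it never gives $(\mathrm R_\infty)$. The amplitudes $\sigma_j=\exp(-\exp(j^s))$ give $(\mathrm R_\infty)$ exactly when $s\ge1$. We do not know whether (A3) holds for a typical smooth domain.
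\end{example}

\begin{example}[String]
For \eqref{wave} on $D=(0,l)$, we have $\beta_n=\sqrt b\,\pi n/l+O(1/n)$. Condition $(\mathrm C_T)$ holds for $T<2l/\sqrt b$ by Levinson's completeness theorem, and fails for $T\ge2l/\sqrt b$ by Kadec's theorem (see \cite{Y}). The simulations in \cite{J} use $l=1$, $b=0.2$ and a diagonal $Q$ with eigenvalues $1000/n^2$, truncated to ten modes. After a generic rotation of the untruncated $Q$, two states determine the trajectory between them exactly when they are less than $2\sqrt5$ time units apart.
\end{example}

\begin{example}[Plate equation]
Let $-A$ be the square of the Dirichlet Laplacian, and assume that the spectrum is simple. Then $\alpha_n\asymp n^{4/d}$. By Theorem \ref{generic}, $(\mathrm R_\infty)$ is generic for $d\ge4$ and impossible for $d\le3$. For $d=3$, the number of frequencies below $x$ grows like $x^{3/2}$. Jensen's formula gives $(\mathrm C_T)$, so $(\mathrm R_T)$ is generic for every finite $T$.
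\end{example}

\section{Statistical consequences}\label{secstat}
Let $X$ be the stationary solution, $\mu_\infty$ its marginal law, and $(\mathcal P_t)$ the transition semigroup on $L^2(\mu_\infty)$. The operators $A$ and $Q$ are regarded as known. The recovery maps depend on $a$ and $b$, but the first assertion below shows that these parameters can be read from the same data.

\begin{proposition}
1) For every strictly positive $Q$, there is a measurable function on $V$, not depending on $a,b$, whose value at $X(0)$ is almost surely $(a,b)$.

2) Under $(\mathrm R_T)$ with $T<\infty$, the samples $X(0),X(T),\dots,X(NT)$ determine the continuous record on $[0,NT]$. Under $(\mathrm R_\infty)$, the last sample alone does.

3) Under $(\mathrm R_\infty)$, each $\mathcal P_t^*$ is an isometry. In particular, $\mathcal P_t$ has norm $1$ on the functions of mean zero. The strong mixing coefficient of $X$ equals $1/4$ at every lag.
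\end{proposition}
\begin{proof}
1) Let $u_n,v_n$ be the coordinates of the two components of $X(0)$ in the basis $(e_n)$. Put $Q_{nk}=\langle Qe_n,e_k\rangle$, and denote the quantity \eqref{factor} by $d_{nk}$. By \cite[Theorem 3.11]{J},
$$
\mathbb E\,u_nu_k=4aQ_{nk}/d_{nk},\qquad\mathbb E\,v_nv_k=2ab(\alpha_n+\alpha_k)Q_{nk}/d_{nk}.
$$
Thus $v_n^2/Q_{nn}$ and $\alpha_nu_n^2/Q_{nn}$ have means $1/(4a)$ and $1/(4ab)$. Take a subsequence along which $\alpha_n$ at least doubles at each step. Along it, the covariances of distinct terms in each of these two sequences are summable. The averages of the first $N$ terms therefore have variance $O(1/N)$, and converge almost surely to the two means as $N$ runs through the squares.

2) This follows from the definitions, stationarity and the continuity of paths.

3) For $g\in L^2(\mu_\infty)$,
$$
(\mathcal P_t^*g)(X(0))=\mathbb E\big[g(X(-t))\mid X(0)\big]=g(X(-t)).
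$$
Moreover, an event of probability $1/2$ determined by $X(-t)$ is also determined by $X(0)$.
\end{proof}

The asymptotic normality theorems of \cite{J} hold for every strictly positive $Q$. By Theorem \ref{generic}, on a membrane with simple spectrum they are therefore, for generic $Q$, central limit theorems for a process that is not strongly mixing in Rosenblatt's sense.

\end{document}
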